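# Small coefficients and the Steiner tree polyhedron

Claude

*Autonomous unpublished manuscript*

Goemans obtained facets of the undirected Steiner tree polytope with arbitrarily large coefficients by projecting an extended formulation. We ask how much is lost, for nonnegative costs, if only inequalities with coefficients in $\{0,\dots,K\}$ are allowed. On every graph, the valid inequalities of this kind recover the bound of the extended formulation up to a factor $1+O(1/\log K)$, and this rate is tight even for series–parallel graphs. However, they do not approximate the Steiner tree problem itself arbitrarily well. On the complete graph with $n$ vertices and three terminals, their integrality gap is at least $72/71-O(\log(2K)/\log n)$. Moreover, the positive result cannot be obtained from projected inequalities alone. For three terminals and any fixed $K$, these lose a worst-case factor of exactly $12/11$ against the extended formulation, the same as the Steiner partition inequalities.

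*Key words:* Steiner tree, valid inequalities, projection, bounded coefficients, bidirected cut relaxation, series–parallel graphs.

## 1. Introduction

Goemans [13] studied a formulation of the Steiner tree problem with variables for both edges and vertices. Its projection onto the edge variables yields the Steiner partition and odd hole inequalities of Chopra and Rao [8], and also facets whose coefficients are as large as one likes. Large coefficients are therefore needed in an exact description. In this paper, we ask whether they are needed in an approximate one. Costs are nonnegative throughout, so we work with dominants and with inequalities $ax\ge b$ in which $a\ge0$.

In Section 2, we define the relaxations given by *all* valid inequalities with coefficients in $\{0,\dots,K\}$. In Section 3, we show that such inequalities for the Steiner tree polyhedron imply the whole projection up to a factor $1+O(1/\log K)$, whatever the graph and the number of terminals. Section 4 gives a matching lower bound on series–parallel graphs. Section 5 contains two negative results for complete graphs with as few as three terminals. Neither the Steiner tree polyhedron nor the projection is approximated arbitrarily well by its *own* valid inequalities, unless the coefficients grow as a power of the number of vertices. Both results come from one fact: at most scales and places, a bounded integer distance function on a fine grid looks like a single cut.

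## 2. Problem statement and formulation

### 2.1. Definitions

Let $G=(V,E)$ be a connected graph with $n$ vertices, and let $T\subseteq V$ be a set of $k\ge2$ terminals. A *Steiner tree* is a tree of $G$ containing $T$. We write $E(S)$ for the set of edges with both ends in $S$, $x(F)$ for $\sum_{e\in F}x_e$, and $s^+$ for $\max(s,0)$. The *dominant* of $P\subseteq\mathbb R^E$ is $P+\mathbb R^E_+$. The *Steiner tree polyhedron* $D$ is the dominant of the convex hull of the incidence vectors of Steiner trees.

The formulation of [13] is the polytope $P_E$ defined by

$$x(E)=y(V)-1,\tag{1}$$

$$x(E(S))\le y(S)-1,\qquad S\cap T\ne\emptyset,\tag{2}$$

$$x(E(S))\le y(S)-y_v,\qquad v\in S\subseteq V\setminus T,\tag{3}$$

$$x\ge0,\qquad y\le1,\qquad y_t=1\quad(t\in T).\tag{4}$$

Let $Q$ be the dominant of its projection onto the $x$ variables. We call the valid inequalities for $Q$ *projected*. Goemans and Myung [15] proved that $Q$ is the bidirected cut relaxation. That is, for any root $r\in T$, we have $x\in Q$ iff $x_{uv}=\xi_{uv}+\xi_{vu}$ for some arc capacities $\xi\ge0$ that support a unit flow from $r$ to each other terminal separately.

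For $c\ge0$, let $\operatorname{smt}(c)$ and $\operatorname{bcr}(c)$ be the minima of $cx$ over $D$ and $Q$. For an integer $K\ge1$, define

$$D_K=\{x\ge0:\ ax\ge\operatorname{smt}(a)\text{ for all }a\in\{0,\dots,K\}^E\},$$

$$Q_K=\{x\ge0:\ ax\ge\operatorname{bcr}(a)\text{ for all }a\in\{0,\dots,K\}^E\}.$$

Then $D\subseteq D_K\subseteq Q_K$ and $D\subseteq Q\subseteq Q_K$.

A *Steiner partition inequality* says that, if $V$ is partitioned into $s$ sets each containing a terminal, the edges between the sets have total weight at least $s-1$. For $s=2$ it is a *cut inequality*. These inequalities are valid for $Q$ [13], and hence for $Q_K$ and $D_K$.

Following Goemans [14], we compare relaxations in the worst case. For $P\in\{D,Q\}$, let $\operatorname{gap}(P',P)$ be the least $\alpha\ge1$ such that $\alpha P'\subseteq P$. Equivalently, $\alpha$ is the least factor such that $\min_P cx\le\alpha\min_{P'}cx$ for all $c\ge0$.

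Bienstock and Zuckerberg [3] used inequalities with small coefficients to approximate Chvátal closures of covering problems, and Hojny [17] showed that strong integer formulations may need large coefficients. For Steiner trees, further classes of facets appear in [8, 11], and Ball, Liu and Pulleyblank [2] studied the directed polyhedron with a root and two terminals. We know of no earlier study of $D_K$ or $Q_K$ as $K$ grows.

### 2.2. Embeddings

Let $\mathbb R^T_0=\{p\in\mathbb R^T:\sum_tp_t=0\}$, with the norm $\|p\|=\frac12|p|_1$. For $p\in\mathbb R_0^T$ and $r\in T$,

$$\|p\|=\sum_tp_t^+=\max\Big\{\sum_{t\ne r}p_t^+,\ \sum_{t\ne r}(-p_t)^+\Big\}.\tag{5}$$

An *embedding* is a map $z:V\to\mathbb R_0^T$. Put

$$\operatorname{val}(z)=\sum_{t\in T}z_t(t),\qquad \operatorname{cost}(z,x)=\sum_{uv\in E}\|z(u)-z(v)\|\,x_{uv}.$$

Both are invariant under translation of $z$ within $\mathbb R_0^T$. We call $z$ *$c$-feasible* if $\|z(u)-z(v)\|\le c_{uv}$ for all $uv\in E$. The following is the simplex embedding theorem of Chakrabarty, Devanur and Vazirani [7], in the normalization that we need.

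**Lemma 1.** *Every embedding $z$ and every $x\in Q$ satisfy $\operatorname{cost}(z,x)\ge\operatorname{val}(z)$. Moreover, $\operatorname{bcr}(c)$ is the maximum value of a $c$-feasible embedding.*

**Proof.** The flow from $r$ to $t$ gives $z_t(t)-z_t(r)\le\sum_{(u,v)}\xi_{uv}(z_t(v)-z_t(u))^+$. Summing over $t$ proves the first claim.

By duality, there are nonnegative weights on the sets $S$ with $r\notin S$ and $S\cap T\neq\emptyset$, of total $\operatorname{bcr}(c)$, such that each arc $(u,v)$ enters sets of total weight at most $c_{uv}$. Assign each set to a terminal that it contains. For $t\ne r$, let $z_t(v)$ be the weight of the sets assigned to $t$ that contain $v$, and let $z_r=-\sum_{t\ne r}z_t$. Then $\operatorname{val}(z)=\operatorname{bcr}(c)$, and $z$ is $c$-feasible by (5). □

In particular, passing to the complete graph with shortest path distances changes neither $\operatorname{smt}$ nor $\operatorname{bcr}$. The next observation shows that coefficients of order $n/\varepsilon$ always suffice for a factor $1+\varepsilon$.

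**Proposition 2.** *If $K\ge n$, then $\operatorname{gap}(D_K,D)$ and $\operatorname{gap}(Q_K,Q)$ are at most $K/(K-n+1)$.*

**Proof.** Scale $c$ so that the optimum is $K$. Truncating all costs at $K$ does not change the optimum. This is clear for $D$, and for $Q$ the dual solution above remains feasible. Rounding the costs down then loses at most $n-1$, since $x(E)\le n-1$ on $P_E$. □

## 3. Approximation of $Q$ by $D_K$

In this section, we show that the dependence on $n$ disappears when $Q$ is compared with $D_K$.

**Theorem 3.** *Let $K\ge16$ and $m=\lfloor\sqrt K/2\rfloor$. For every graph and every terminal set,*

$$\operatorname{gap}(D_K,Q)\le1+\frac{24}{\ln m}.$$

The proof rounds an embedding to integer points. Rounding destroys the condition that the coordinates sum to zero, so we need inequalities that tolerate an error in this condition.

**Lemma 4.** *Let $T'\subseteq T$ with $|T'|\ge2$, and let $p:V\to\mathbb Z^{T'}$ satisfy $|\sum_tp_t(v)|\le h$ for all $v$. Then*

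$$\sum_{uv\in E}|p(u)-p(v)|_1\,x_{uv}\ \ge\ 2\sum_{t\in T'}p_t(t)-2(|T'|-1)h\tag{6}$$

*is valid for $D$.*

**Proof.** Every Steiner tree contains a tree $(U,F)$ that spans $T'$ and has all its leaves in $T'$. Orienting it away from $t\in T'$ gives

$$\sum_{uv\in F}|p_t(u)-p_t(v)|\ge2p_t(t)+\sum_{v\in U}(\deg_Fv-2)\,p_t(v).$$

Sum over $t$. If the tree has $l$ leaves, then $\sum_{v\in U}|\deg_Fv-2|=2l-2\le2(|T'|-1)$. □

For $h=0$, the inequalities (6) are projected. For $h>0$, the proof uses the fact that Steiner vertices need not be leaves. The same fact underlies the flow-balance constraints of Koch and Martin [19]; see also Vicari [24].

**Lemma 5.** *Let $\emptyset\neq T'\subseteq T$, and let $w:V\to\mathbb R_0^{T'}$ satisfy $\|w(u)-w(v)\|\le\Lambda$ for all $u,v\in V$. With $K,m$ as in Theorem 3, every $x\in D_K$ satisfies*

$$\operatorname{cost}(w,x)\ge\sum_{t\in T'}w_t(t)-2(|T'|-1)\Lambda/m.$$

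**Proof.** We may assume that $|T'|\ge2$ and, by scaling and translating, that $\Lambda=m^2$ and $w(r)=0$ for some $r\in T'$. Put $g_t=(w_t-m)^+$ for $t\ne r$, and $g_r=-\sum_{t\ne r}g_t$. Using (5), we get

$$\|g(u)-g(v)\|\le\|w(u)-w(v)\|,\qquad \sum_tg_t(t)\ge\sum_tw_t(t)-(|T'|-1)m.\tag{7}$$

Since $\sum_tw_t(v)^+\le m^2$, fewer than $m$ coordinates of $w(v)$ exceed $m$. Hence $g(v)$ has at most $m$ nonzero coordinates.

Choose $\theta$ uniformly in $[0,1)$ and let $p_t(v)=\lfloor g_t(v)+\theta\rfloor$. Zero coordinates remain zero, so $|p(v)-g(v)|_1\le m$. Thus Lemma 4 applies with $h=m$, and the coefficients of (6) are at most $2m^2+2m\le K$. Therefore $x$ satisfies (6). The expectation of $p$ is $g$, and that of $|p(u)-p(v)|_1$ is $2\|g(u)-g(v)\|$. Hence

$$\operatorname{cost}(g,x)\ge\sum_tg_t(t)-(|T'|-1)m,$$

and the result follows from (7). □

The error in Lemma 5 depends on the diameter of the embedding, so we shall split an embedding according to scale. For a complete graph and $t,t'\in T$, let $\beta(t,t')$ be the minimum, over the paths from $t$ to $t'$ in $G[T]$, of the largest edge cost on the path.

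**Lemma 6.** *If $G$ is complete and $c\ge0$, there is a $c$-feasible embedding $z$ of value $\operatorname{bcr}(c)$ such that $\|z(t)-z(t')\|\le\beta(t,t')$ for all $t,t'\in T$.*

**Proof.** Let $\hat c$ equal $\beta$ on $E(T)$ and $c$ elsewhere, so that $\hat c\le c$. By Lemma 1, it suffices to prove $\operatorname{bcr}(\hat c)\ge\operatorname{bcr}(c)$.

Let $F$ be a minimum spanning tree of $G[T]$ for $c$. Then $\beta(t,t')$ is the largest cost on the path of $F$ from $t$ to $t'$, and $\hat c=c$ on $F$. Among the points $(x,y)\in P_E$ that are optimal for $\hat c$, choose one maximizing $x(F)$. It is enough to show that $x$ vanishes on $E(T)\setminus F$.

Suppose that $x_e>0$ for such an edge $e$, and let $f_1,\dots,f_l$ be the path of $F$ joining its ends. Moving weight from $e$ to $f_i$ increases $x(F)$ and does not increase $\hat cx$, so it must be infeasible. Hence some set $S_i$, tight in (2), satisfies $f_i\in E(S_i)$ and $e\notin E(S_i)$.

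We now uncross these sets. If two tight sets $A,B$ share a terminal, then (2) for $A\cap B$ and $A\cup B$ shows that $A\cup B$ is tight and that $x$ vanishes on the edges between $A\setminus B$ and $B\setminus A$. So if $e$ lies in neither $E(A)$ nor $E(B)$, it does not lie in $E(A\cup B)$. By induction, $e\notin E(S_1\cup\dots\cup S_l)$, a contradiction. □

We can now prove the theorem. The random choice of scales is in the spirit of Borchers and Du [4], and (8) below is the usual moat bound [16].

**Proof of Theorem 3.** Let $x\in D_K$ and $c\ge0$. By continuity, assume $c>0$. Extending $x$ by zeros gives a point of $D_K$ for the complete graph on $V$, so we may assume that $G$ is complete and $c$ is a metric. Take $z$ from Lemma 6.

Let $\pi(v)$ be a terminal nearest to $v$, and let $\rho(v)$ be its distance from $v$. For $r>0$, the relation $\beta(t,t')<2r$ partitions $T$ into $k(r)$ *$r$-clusters*. Fix a representative for each cluster. For an edge $uv$ with $\rho(u)\le\rho(v)$, put

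$$R_{uv}=\tfrac12(\rho(u)+\rho(v)+c_{uv}).$$

Then $\rho(v)\le R_{uv}\le\rho(u)+c_{uv}$. If $r>R_{uv}$, then $\pi(u)$ and $\pi(v)$ lie in the same $r$-cluster.

When $k(r)\ge2$, each $r$-cluster $C$ gives a cut inequality for the set $\{v:\rho(v)<r,\ \pi(v)\in C\}$. The edge $uv$ belongs to one of these cuts if $\rho(u)<r\le\rho(v)$, to at most two if $\rho(v)<r\le R_{uv}$, and to none otherwise. Integrating, we get

$$\int_0^\infty(k(r)-1)\,dr\le cx.\tag{8}$$

Define $z^r(v)=z(v)$ if $\rho(v)\ge r$. Otherwise, let $z^r(v)$ be the image under $z$ of the representative of the $r$-cluster of $\pi(v)$. By Lemma 6, $\|z^r(v)-z(v)\|\le3r$. Also, $z^r=z$ for small $r$, and $z^r$ is one constant map for all large $r$.

Choose $\theta$ uniformly in $[0,1)$. For $j\in\mathbb Z$, put $r_j=m^{j+\theta}$ and $w^j=z^{r_j}-z^{r_{j+1}}$. Only finitely many $w^j$ are nonzero, and $\sum_j\operatorname{val}(w^j)=\operatorname{bcr}(c)$. For every measurable $\varphi\ge0$,

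$$\mathbb E\sum_jr_j\varphi(r_j)=\frac1{\ln m}\int_0^\infty\varphi(r)\,dr.\tag{9}$$

We have $\|w^j(v)\|\le3r_{j+1}$ for all $v$. This is clear if $\rho(v)\ge r_j$, and otherwise $w^j(v)$ is the difference of the images of two terminals in one $r_{j+1}$-cluster. Moreover, $w^j$ is constant on each $r_j$-cluster. Adding up the coordinates belonging to each such cluster therefore preserves the value, and it does not increase norms. Lemma 5, with $T'$ the set of representatives and $\Lambda=6mr_j$, gives

$$\operatorname{cost}(w^j,x)\ge\operatorname{val}(w^j)-12r_j(k(r_j)-1).\tag{10}$$

Now fix an edge $uv$ as above. The vector $z^r(u)-z^r(v)$ equals $z(u)-z(v)$ for $r\le\rho(u)$ and is zero for $r>R_{uv}$. In between, it is within $6r$ of $z(u)-z(v)$. Hence

$$\sum_j\|w^j(u)-w^j(v)\|\le c_{uv}+12\sum_{j:\ \rho(u)<r_j\le R_{uv}}r_j.$$

By (9), the right-hand side has expectation at most $(1+12/\ln m)c_{uv}$. Summing (10) over $j$, taking expectations, and using (8) and (9), we obtain $\operatorname{bcr}(c)\le(1+24/\ln m)\,cx$. □

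Every upper bound on the integrality gap of the bidirected cut relaxation thus carries over to $D_K$, up to $O(1/\log K)$. That gap is below 2 by Byrka, Grandoni and Traub [5], and at most $1.898$ by Paschmanns and Traub [23].

## 4. A lower bound for series–parallel graphs

A graph is *series–parallel* if it has no $K_4$ minor. We show that the rate in Theorem 3 cannot be improved, even for these graphs.

**Theorem 7.** *There is a constant $\delta>0$ such that, for every $K\ge2$, some series–parallel graph and terminal set satisfy $\operatorname{gap}(D_K,Q)\ge1+\delta/\log K$.*

The building block $H$ is a variation on the odd holes of [8]; for other constructions of this type, see Didi Biha, Kerivin and Mahjoub [11]. Start with a cycle on five Steiner vertices $v_0,\dots,v_4$, indexed modulo 5. Join $v_i$ to $v_{i+1}$ by an additional path, which forms a cycle $C_i$ with the edge $v_iv_{i+1}$. This path has three inner vertices if $i=0$ and one otherwise. Finally, join $v_0$ to $v_2$ by a path $P$ with two inner vertices. All nine inner vertices are terminals.

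Let $f_0$ be the middle edge of $P$, and let $f_1,f_2$ be the two edges of $C_0$ that join terminals. Let $c$ be 2 on $P$ and 1 elsewhere, so that $c(E(H))=23$. Let $\mathcal F$ consist of the Steiner trees obtained in one of the following ways.

(a) Delete one vertex $v_i$ and one edge from each of the three cycles $C_j$ that avoid it. If $i\notin\{0,2\}$, also delete one edge of $P$.

(b) Delete $v_1$, $v_3$ and one edge of $C_4$.

All these trees have cost 14. Fix a tree $F_0$ of type (a) with $i=0$. It contains $f_0$, $f_1$ and $f_2$. For $a\in\mathbb R^{E(H)}$, let $g(a)$ be the average of $a(F)$ over $\mathcal F$ minus its minimum over $\mathcal F$.

**Lemma 8.** *There is $\eta\in(0,1]$ such that $g(a)\ge\eta\,|a-\tfrac12a_{f_0}c|_1$ for all $a$.*

**Proof.** Suppose that $g(a)=0$. Varying the deleted edges in (a) shows that $a$ is a constant $\alpha_i$ on each $C_i$ and a constant $\gamma$ on $P$. Varying the deleted vertex shows that $\alpha_{i-1}+\alpha_i$ does not depend on $i$. Since 5 is odd, all $\alpha_i$ have one value $\alpha$. Comparing (a) with (b) gives $10\alpha+2\gamma=8\alpha+3\gamma$, so $a=\alpha c$.

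The function $g$ is nonnegative, continuous, positively homogeneous and invariant under adding multiples of $c$. The lemma follows by compactness of the unit sphere of $\{a:a_{f_0}=0\}$. □

**Proof of Theorem 7.** Let $L=\lceil\log_2K\rceil+1$. Place a copy of $H$ at each node of a complete binary tree with depths $0,\dots,L$. For $i=1,2$, identify the edge $f_0$ of each $i$th child with the edge $f_i$ of its parent. Gluing along an edge creates no $K_4$ minor, so the resulting graph is series–parallel. Let $c^*$ equal $2^{-j}c$ on the copies of depth $j$. This is consistent on shared edges. Put $b=12L+14$.

*Claim 1.* $\operatorname{bcr}(c^*)\ge b$.

*Proof of Claim 1.* For each copy of depth $j$, give weight $2^{-j}$ to five sets: $V(C_1),\dots,V(C_4)$, and the union of $V(C_0)$ with all proper descendants of the copy. Subtract the weighted sum of the corresponding constraints (2) from twice (1).

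A copy of depth $j$ is contained in sets of its proper ancestors of total weight $2-2^{1-j}$. Each of its Steiner vertices lies in two of its own sets, each edge of a cycle $C_i$ in one, and each edge of $P$ in none. So the Steiner vertex variables cancel, and the coefficient vector of $x$ is $c^*$.

There are two terminals on the path $P$ of the root, and seven more for each copy. The fifth set of a copy contains three terminals, and seven more for each proper descendant. The right-hand side is therefore

$$2+\sum_{j=0}^L2^j\big(14-2\cdot2^{-j}-7(2-2^{1-j})\big)=2+12(L+1)=b.$$

This proves the claim.

Next, choose an edge set at random. With equal probability, declare the copies of even depth or those of odd depth *active*. In each active copy, take a uniform member of $\mathcal F$. In each other copy, take $F_0$ without the edges shared with neighboring copies. The ends of a shared edge are connected inside an active copy, so every outcome contains a Steiner tree. Every outcome has cost $14(L+1)-2L=b$. Let $x^0$ be the expected incidence vector.

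Fix $a\in\{0,\dots,K\}^E$. For a copy $B$, let $a^B$ be the restriction of $a$ to $B$, and let $s_B$ be the coefficient of its edge $f_0$. Put $\Gamma=\sum_B|a^B-\frac12s_Bc|_1$. Active copies are edge-disjoint. Taking a cheapest member of $\mathcal F$ in each of them gives, by Lemma 8,

$$\operatorname{smt}(a)\le ax^0-\tfrac12\sum_Bg(a^B)\le ax^0-\tfrac12\eta\Gamma.\tag{11}$$

*Claim 2.* $ax^0\le24(L+1)\Gamma$.

*Proof of Claim 2.* Let $B_0,\dots,B_L$ be a uniform path from the root to a leaf, and let $\sigma_j=2^js_{B_j}$. Then

$$\mathbb E\sum_{j=0}^L\sigma_j=\sum_Bs_B,\qquad \mathbb E\sum_{j=1}^L|\sigma_j-\sigma_{j-1}|\le\Gamma.$$

We have $\sigma_0\le K$, whereas $\sigma_L$ is either 0 or at least $2K$. Thus $\min_j\sigma_j\le\frac12\max_j\sigma_j$, and so $\max_j\sigma_j\le2\sum_j|\sigma_j-\sigma_{j-1}|$. It follows that $\sum_Bs_B\le2(L+1)\Gamma$. Finally, $ax^0\le a(E)\le\Gamma+\frac{23}2\sum_Bs_B$, which proves the claim.

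Let $\varepsilon=\eta/(48(L+1))$. By (11) and Claim 2, $(1-\varepsilon)x^0\in D_K$. This point has cost $(1-\varepsilon)b$, and Claim 1 completes the proof. □

Goemans [13, Corollary 13] proved that $P_E$ is integral on series–parallel graphs, so $Q=D$ there.

**Corollary 9.** *The supremum of $\operatorname{gap}(D_K,D)$ over all series–parallel graphs and terminal sets is $1+\Theta(1/\log K)$ as $K\to\infty$.* □

## 5. Lower bounds for a fixed number of terminals

We now show that Corollary 9 fails for general graphs, and that Theorem 3 fails if $D_K$ is replaced by $Q_K$.

### 5.1. Bounded integer distances on a grid

Let $d$ be a pseudometric on a set of lattice points. Write $\mu(u,v,w)$ for the smallest of the three distances among $u,v,w$. The *defect* of an arithmetic progression $(u,v,2v-u)$ is $\min\{d(u,v),d(v,2v-u)\}$.

**Lemma 10.** *The quantity $\mu(0,w,w')$ is at most twice the largest defect of the five progressions*

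$$(w',0,-w'),\qquad(-w',w,2w+w'),\qquad(2w+w',w',w'-2w),$$

$$(w',w,2w-w'),\qquad(2w-w',0,w'-2w).$$

**Proof.** Let $\tau$ be the largest defect, and suppose that $\mu(0,w,w')>2\tau$. If the first step of one of these progressions is longer than $\tau$, the second has length at most $\tau$. The first three progressions show in turn that $-w'$ is within $\tau$ of $0$, that $2w+w'$ is within $\tau$ of $w$, and that $w'-2w$ is within $\tau$ of $w'$. The last two show that $2w-w'$ is within $\tau$ of $w$, and that $w'-2w$ is within $\tau$ of $0$. So $d(0,w')\le2\tau$, a contradiction. □

The next proof telescopes the triangle inequality over scales. This is the coarse differentiation method of Eskin, Fisher and Whyte [12], applied to multicommodity flows by Lee and Raghavendra [21]. We apply it to a concave function of the distance.

**Lemma 11.** *Let $\Omega\subset\mathbb Z^\nu$ be finite, let $J\ge1$, and let $w,w'\in\{-2,\dots,2\}^\nu$. Let $\Omega^+$ be the set of lattice points within $\ell_\infty$-distance $9\cdot2^J$ of $\Omega$, and let $\mathcal S$ be the set of pairs in $\Omega^+$ at $\ell_\infty$-distance at most 6. If $d$ is a pseudometric on $\Omega^+$ with values in $\{0,\dots,K\}$, then*

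$$\sum_{j=0}^{J-1}2^{-j}\sum_{p\in\Omega}\mu(p,\,p+2^jw,\,p+2^jw')\le20\log_2(8K)\sum_{uv\in\mathcal S}d(u,v).$$

**Proof.** Let $f(s)=s\log_2(8K/s)$, with $f(0)=0$. This function is increasing on $[0,2K]$, and

$$f(s+t)\le f(s)+f(t)-\min(s,t).$$

Moreover, $f(s)\le s\log_2(8K)$ for *integers* $s\ge0$.

Let $h$ be the common difference of one of the five progressions, so that $|h|_\infty\le6$. Let $\Omega'$ be the set of lattice points within $\ell_\infty$-distance $3\cdot2^J$ of $\Omega$. For $0\le j\le J$, put

$$\Omega_j=\Omega'+\{0,\dots,2^J-2^j\}h,\qquad F_j=2^{-j}\sum_{v\in\Omega_j}f(d(v,v+2^jh)).$$

For $j<J$, the set $\Omega_j$ contains both $\Omega_{j+1}$ and $\Omega_{j+1}+2^jh$, and $\Omega_{j+1}$ contains $\Omega'$. The triangle inequality therefore gives

$$2^{-j-1}\sum_{v\in\Omega'}\operatorname{defect}(v,\,v+2^jh,\,v+2^{j+1}h)\le F_j-F_{j+1}.$$

The sum over $j$ is at most $F_0\le\log_2(8K)\sum_{uv\in\mathcal S}d(u,v)$. Now apply Lemma 10, scaled by $2^j$ and translated to $p$. All five progressions start in $\Omega'$, and adding their bounds gives the result. □

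Lemma 11 allows us to disregard errors that are bounded by the values of $\mu$ on small triangles. To make this precise, let

$$X=\Big\{u\in\mathbb R^\nu:\ u\ge0,\ \sum_iu_i\le1\Big\},\qquad X_M=X\cap\tfrac1M\mathbb Z^\nu.$$

Let $T$ be a set of vertices of $X$, and let $Y\subseteq X$ be a finite union of $q$-dimensional polytopes. An *$M$-triple* consists of three points of $X_M\cap Y$ at mutual $\ell_\infty$-distance at most $2/M$. Fix a norm $|\cdot|$ on $\mathbb R^\nu$, and call $\sum_{uv}|u-v|\,x_{uv}$ the *length* of $x$.

**Proposition 12.** *Let $(\operatorname{opt},P_K)$ be $(\operatorname{smt},D_K)$ or $(\operatorname{bcr},Q_K)$, and let $\kappa,C_0$ be constants. Suppose that, for every positive multiple $M$ of 24, there is a vector $x^M\ge0$ of length at most $\kappa$ on the complete graph on $X_M$ such that*

$$dx^M+C_0M^{1-q}\sum_{M\text{-triples}}\mu\ \ge\ \operatorname{opt}(d)\tag{12}$$

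*for every pseudometric $d$ on $X_M$.*

*Then, for all sufficiently large $n$, there is a set $V\supseteq T$ of $n$ points within distance $O(1/\log n)$ of $X$ with the following property. For every $K\ge1$, the polyhedron $P_K$ of the complete graph on $V$ contains a point of length at most $\kappa+O(\log(2K)/\log n)$. The implied constants do not depend on $K$ or $n$.*

**Proof.** For $J\ge1$, let $m=2^J$ and $N=24m^2$. There are $2^{\Theta(J)}$ points of $\frac1N\mathbb Z^\nu$ within $\ell_\infty$-distance $10m/N$ of $X$. Take the largest $J$ for which there are at most $n$ of them, so that $J=\Theta(\log n)$. Form $V$ by adding arbitrary points of $X$ to these.

Choose $j\in\{0,\dots,J-1\}$ and $\tau\in\frac1N\{0,\dots,m-1\}^\nu$ uniformly and independently, and put $M=N/2^j$. Translate $x^M$ by $\tau$, and add weight 1 on the edge from $t$ to $t+\tau$ for each $t\in T$, ignoring loops. The expectation $\bar x$ of this vector has length at most $\kappa+O(1/m)$.

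Let $a\in\{0,\dots,K\}^E$, and let $d\le a$ be its shortest path pseudometric. It takes values in $\{0,\dots,K\}$, and $\operatorname{opt}(d)=\operatorname{opt}(a)$. The optimum on $X_M+\tau$ with terminals $T+\tau$ is at least $\operatorname{opt}(d)-\sum_td(t,t+\tau)$. This is clear for $\operatorname{smt}$, and for $\operatorname{bcr}$ it follows by restricting an optimal embedding. Hence (12) gives

$$d\bar x\ge\operatorname{opt}(a)-\mathcal E,$$

where $\mathcal E$ is the expectation of the error term in (12), evaluated on the translated triples.

Each translated triple has the form $(p,\,p+2^jw/N,\,p+2^jw'/N)$, with $w,w'\in\{-2,\dots,2\}^\nu$. Here $p$ lies in the set $\Omega$ of points of $\frac1N\mathbb Z^\nu$ within $\ell_\infty$-distance $m/N$ of $Y$. A cube of side $m/N$ contains $O((m/2^j)^q)$ points of $X_M\cap Y$. So, for fixed $j$, a given $p$ arises from $O((m/2^j)^q)$ of the $m^\nu$ translations. Therefore

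$$\mathcal E\le O\Big(\frac{N^{1-q}m^{q-\nu}}J\Big)\sum_{w,w'}\ \sum_{j<J}2^{-j}\sum_{p\in\Omega}\mu\Big(p,\,p+\frac{2^jw}N,\,p+\frac{2^jw'}N\Big).$$

By Lemma 11, scaled by $1/N$, we have $\mathcal E\le dx'$, where $x'$ puts the same weight $O(N^{1-q}m^{q-\nu}\log(2K)/J)$ on every pair of $\mathcal S$. This vector does not depend on $a$. Hence $\bar x+x'\in P_K$.

Finally, $Y$ is covered by $O((N/m)^q)$ cubes of side $m/N$, so $|\mathcal S|=O(N^qm^{\nu-q})$. Each pair in $\mathcal S$ has length $O(1/N)$. Thus $x'$ has length $O(\log(2K)/J)$. □

### 5.2. The Steiner tree polyhedron

For two terminals, the cut and nonnegativity inequalities describe $D$. One more terminal changes this completely.

**Theorem 13.** *There is a constant $C$ such that, for all $K\ge1$ and $n\ge3$, the complete graph with $n$ vertices and three terminals satisfies*

$$\operatorname{gap}(D_K,D)\ge\frac{72}{71}-C\,\frac{\log(2K)}{\log n}.$$

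The idea is to let three families of optimal trees cross a small cube in three different directions. Inside the cube, we replace them by a shorter network that satisfies a cut condition in every cell. Its cells are relatives of the $K_{2,3}$ example of Okamura and Seymour [22].

**Proof.** We apply Proposition 12 with $\nu=q=3$, the $\ell_\infty$ norm, $T=\{e_1,e_2,e_3\}$ and $Y=[\frac14,\frac13]^3$. Put $L=M/24$, and divide $Y$ into $L^3$ cubic cells of side $2/M$. In the cell with center $v$, consider the six points

$$p^\pm=v\pm e_1/M,\qquad p_\sigma=v+(0,\sigma_2,\sigma_3)/M\quad(\sigma_2,\sigma_3=\pm1).$$

Let $A$ be the set of the eight edges $p^\pm p_\sigma$. Each has length $1/M$. Given a pseudometric $d$, put $z_i(u)=-d(e_i,u)$, and let $\mu^*$ be the largest value of $\mu$ on three of the six points.

*Claim.*

$$2\big(z_1(p^+)-z_1(p^-)\big)+\sum_\sigma\big(\sigma_2z_2(p_\sigma)+\sigma_3z_3(p_\sigma)\big)\le d(A)+28\mu^*.\tag{13}$$

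*Proof of the claim.* Let $u,u'$ be two of the six points at maximum $d$-distance. Each of the six is within $\mu^*$ of $u$ or $u'$, and we replace it by the nearer one. This changes the left-hand side by at most $12\mu^*$ and $d(A)$ by at most $16\mu^*$. It remains to prove (13) without its error term after this replacement.

The six points now form two classes. Let $S$ be the class not containing $p^-$. The left-hand side is at most $d(u,u')$ times

$$2\,|S\cap\{p^+\}|+\Big|\sum_{p_\sigma\in S}\sigma_2\Big|+\Big|\sum_{p_\sigma\in S}\sigma_3\Big|.$$

The last two terms add up to at most 2. If $p^+\in S$, the expression is at most 4, and four edges of $A$ join the two classes. Otherwise it is at most $2|S|$, and $2|S|$ edges join the two classes. This proves the claim.

Sum (13) over all cells and divide by $6L^2$. The left-hand side telescopes to

$$\frac13\sum_{i=1}^3\big(\mathbb E\,z_i(U_i)-\mathbb E\,z_i(U_i')\big),$$

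where $U_i$ and $U_i'$ are random points of $X_M$ on the faces $u_i=\frac13$ and $u_i=\frac14$ of $Y$. Their distributions do not depend on $d$.

Let $b_i$ be the midpoint of the two terminals other than $e_i$. Define $x^M$ by adding up the following weights:

- $1/(6L^2)$ on each of the eight edges of each cell;
- $\frac13\Pr(U_i=u)$ on the edge $e_iu$, which has length $\frac23$;
- $\frac13\Pr(U_i'=u)$ on the edge $ub_i$, which has length $\frac14$;
- $\frac13$ on each edge $b_ie_j$ with $j\ne i$, which has length $\frac12$.

The length of $x^M$ is $\frac1{18}+\frac23+\frac14+1=\frac{71}{36}$. Using $d(u,v)\ge z_i(u)-z_i(v)$ on the last three kinds of edges, we obtain

$$dx^M+\frac{28}{6L^2}\sum_{\text{cells}}\mu^*\ \ge\ \frac13\sum_{i,j}\big(z_j(e_j)-z_j(b_i)\big)=\frac13\sum_{i,j}d(e_j,b_i)\ \ge\ \operatorname{smt}(d).$$

An $M$-triple lies in at most eight cells, so (12) holds with $\kappa=71/36$.

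Let $V$ be given by Proposition 12, and let $c_{uv}=|u-v|_\infty$. A Steiner tree contains edge-disjoint, possibly empty, paths from some vertex $v$ to the three terminals. Its cost is thus at least $\sum_i(1-v_i)\ge2-O(1/\log n)$. Comparing this with the length of the point of $D_K$ proves the theorem for large $n$. Small values of $n$ are covered by increasing $C$. □

In particular, for some $\gamma>0$ and all large $n$, the polyhedron $D$ for three terminals has a facet with a coefficient above $n^\gamma$ in every integral scaling. In contrast, Conforti and Kaibel [9] showed that the facets of the Steiner *cut* dominant have coefficients bounded by a function of $|T|$.

### 5.3. The projection

**Theorem 14.** *For every $k\ge3$ there is a constant $C_k$ such that, for all $K\ge1$ and $n\ge k$, the complete graph with $n$ vertices and $k$ terminals satisfies*

$$\operatorname{gap}(Q_K,Q)\ge\frac{6k-6}{5k-4}-C_k\frac{\log(2K)}{\log n}.$$

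This constant is known in two other settings. Angelidakis, Makarychev and Manurangsi [1] obtained it for multiway cut, extending the case $k=3$ of [10, 18], and Vicari [24] obtained it as a lower bound on $\operatorname{gap}(Q,D)$. The weights below are essentially those of [1]. The analysis there concerns partitions and uses planar duality. We have to handle arbitrary embeddings, and we use divergence-free vector fields instead, as in the paired calibrations of Lawlor and Morgan [20].

**Proof.** Let $\nu=k-1$, and identify $X$ with $\{u\in\mathbb R^k_+:\sum_iu_i=1\}$ by adding a slack coordinate. We use the norm $\|\cdot\|$ and the terminals $e_1,\dots,e_k$. Let $Y$ be the union of the triangular faces of $X$, so that $q=2$.

The grid $X_M$ divides each such face into $M^2$ small triangles. We measure segments by $\|\cdot\|$ and give each face area $\frac12$. On the side $[e_i,e_j]$, put

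$$\omega(u)=\tfrac23+(k-2)\big(\max(u_i,u_j)-\tfrac23\big)^+.$$

Define $\tilde x$ by adding up the following weights:

- a small triangle of the face $\{h,i,j\}$ gives weight $1/(2M)$ to its side parallel to $e_i-e_j$, provided that the triangle lies in $\{u_h\le\frac23\}$;
- each grid edge on a side $[e_i,e_j]$ receives the average of $\omega$ over that edge.

The length of $\tilde x$ is

$$\binom k3\frac43+\binom k2\Big(\frac23+\frac{k-2}9\Big)=\binom k2\frac{5k-4}9.$$

Let $\Phi=k(k-1)/3$ and $x^M=\tilde x/\Phi$. This vector has length $(5k-4)/6$.

Let $d$ be a pseudometric on $X_M$ and let $z$ be a $d$-feasible embedding. Extend $z$ affinely over each small triangle. We shall prove that

$$\Phi\operatorname{val}(z)\le d\tilde x+\frac1{2M}\sum_{\text{small triangles}}\mu.\tag{14}$$

Write $\partial_{ij}$ for the derivative in the direction $e_i-e_j$, and put $p_{ij}=(2e_i+e_j)/3$. In the face $\{h,i,j\}$, let $I_{h,ij}$ be the integral of $z_h$ over the segment $u_h=\frac23$, and let $I'_{h,ij}$ be its integral over the middle third of $[e_i,e_j]$. We divide $d\tilde x$ into three parts.

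*Corners.* Fix $h$, and consider the small triangles and the portions of sides that lie in $\{u_h\ge\frac23\}$. Their contribution to $d\tilde x$ is at least

$$\sum_{\{i,j\}\not\ni h}\ \iint_{u_h\ge2/3}(\partial_{hi}+\partial_{hj})z_h+\sum_{i\ne h}\int_{[p_{hi},e_h]}\omega\,\partial_{hi}z_h.$$

The double integral over the face $\{h,i,j\}$ equals the integral of $z_h$ over $[p_{hi},e_h]\cup[p_{hj},e_h]$, minus $2I_{h,ij}$. Integrate the second sum by parts. Each side lies in $k-2$ faces and $\omega$ has slope $k-2$, so the integrals along the sides cancel. Since $\omega(e_h)=k/3$, what remains is

$$\Phi z_h(e_h)-\frac23\sum_{i\neq h}z_h(p_{hi})-2\sum_{\{i,j\}\not\ni h}I_{h,ij}.\tag{15}$$

*Middle thirds.* On the middle third of $[e_i,e_j]$, we have $0\le2(\frac23-u_i)\le\frac23=\omega$. By (5), the contribution of $\omega$ there is at least

$$\int\Big(\frac23\partial_{ij}z_i+2\Big(\frac23-u_i\Big)\sum_{h\ne i,j}\partial_{ij}z_h\Big)=\frac23\big(z_i(p_{ij})+z_j(p_{ji})\big)+2\sum_{h\ne i,j}I'_{h,ij}.\tag{16}$$

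Here we integrated by parts and used $\sum_lz_l=0$.

*Hexagons.* Consider the face $\{1,2,3\}$; the others are treated alike. Let $o$ be its center. The lines $u_i=\frac13$ cut the hexagon $\{0\le u_1,u_2,u_3\le\frac23\}$ into six triangular sectors. We define a field $g^l$ on the hexagon for each coordinate $l$. For $l\le3$, let $g^l=e_l$. For $l>3$, on a sector whose outer side lies on $u_i=0$ or $u_i=\frac23$, let $g^l=\frac12(e_1+e_2+e_3-e_i)$. Put

$$W=2\sum_{l=1}^k\iint(g^l-o)\cdot\nabla z_l.$$

The flux density of $g^l-o$ across a line $u_i=\text{const}$ is $g^l_i-\frac13$. If two sectors meet along $u_i=\frac13$, then $g_i^l$ has the same value on both; for $l>3$, this value is $\frac12$. So the divergence theorem leaves only terms on the boundary of the hexagon. On its sides $u_i=0$ and $u_i=\frac23$, the value of $g_i^l$ is 1 for $l=i$ and 0 otherwise. The terms $-\frac13$ cancel because $\sum_lz_l=0$. Hence

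$$W=2\sum_{h=1}^3\big(I_{h,ij}-I'_{h,ij}\big),\qquad\{i,j\}=\{1,2,3\}\setminus\{h\}.\tag{17}$$

A small triangle in the hexagon has vertices $v_i=v+se_i/M$ for $i=1,2,3$, where $s=\pm1$. Number them so that $v_2v_3$ is a longest side for $d$. Since $\sum_ig_i^l=1$ and $\sum_lz_l=0$, the integrand of $W$ on this triangle is

$$2sM\sum_{i=2,3}\sum_lg_i^l\big(z_l(v_i)-z_l(v_1)\big).$$

As $0\le g_i^l\le1$, (5) bounds this by

$$2M\big(d(v_1,v_2)+d(v_1,v_3)\big)\le M\big(d(v_1,v_2)+d(v_1,v_3)+d(v_2,v_3)+\mu(v_1,v_2,v_3)\big).$$

The triangle has area $1/(2M^2)$. So $W$ is at most the contribution of the small triangles of the hexagon to the right-hand side of (14).

Adding (15), (16) and (17) over all corners, sides and faces leaves exactly $\Phi\operatorname{val}(z)$. This proves (14), and hence (12) by Lemma 1.

Finally, let $V$ be given by Proposition 12, and let $c_{uv}=\|u-v\|$. The embedding $u\mapsto u-e_1$ shows that $\operatorname{bcr}(c)\ge k-1$. The theorem follows, again increasing $C_k$ to cover small $n$. □

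Theorem 14 also limits the classes described in [13]. By Cramer's rule, a combinatorial design inequality on at most $k$ terminals has coefficients at most $k!$. So the Steiner partition, odd hole and combinatorial design inequalities together, even when imposed on every contraction of the complete graph, lose a factor of at least $(6k-6)/(5k-4)$ against $Q$ in the worst case.

For three terminals, the bound is exact. We use the following theorem of Cunningham and Tang [10] and Karger et al. [18]. The triangle $\{p\in\mathbb R^3_+:\sum_ip_i=1\}$ has a random partition into three parts, each containing one corner, that separates any two points $p,p'$ with probability at most $\frac{12}{11}\|p-p'\|$.

**Proposition 15.** *If $|T|=3$ and $x\ge0$ satisfies the Steiner partition inequalities, then $\frac{12}{11}x\in Q$.*

**Proof.** Applying the cut inequalities to the level sets of a function $\varphi:V\to\mathbb R$ gives

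$$\sum_{uv}|\varphi(u)-\varphi(v)|\,x_{uv}\ge\max_T\varphi-\min_T\varphi.\tag{18}$$

Let $z$ be an embedding, and put $A=\sum_i\max_Tz_i$ and $B=-\sum_i\min_Tz_i$. Since $\operatorname{val}(z)\le A$, it suffices by Lemma 1 to prove that $\frac{12}{11}\operatorname{cost}(z,x)\ge\max(A,B)$. Replacing $z$ by $-z$ if necessary, assume that $\lambda=A-B\ge0$. By (18), $\operatorname{cost}(z,x)\ge(A+B)/2$, so we may assume $\lambda>0$.

Subtract from each $z_i$ its median on $T$. The medians sum to $-\lambda$, so now $\sum_iz_i=\lambda$. Put $s_j=-\min_Tz_j\ge0$. Then $A=2\lambda+\sum_js_j$. Each coordinate is positive on at most one terminal, and each terminal has a positive coordinate. We can thus number the terminals so that $t_i$ is positive exactly in coordinate $i$. Choose $\pi(j)\ne j$ with $z_j(t_{\pi(j)})=-s_j$.

Let $Z$ be the triangle $\Delta=\{p\ge0:\sum_ip_i=\lambda\}$ with a half-line attached at each corner, equipped with the path metric. Map the plane $\sum_ip_i=\lambda$ to $Z$ as follows.

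- Points of $\Delta$ are fixed.
- If $p_j\le0$ for both $j\ne i$, send $p$ to the $i$th half-line, at depth $-\sum_{j:\pi(j)=i}p_j$.
- If $p_j\le0$ and $p_i,p_l\ge0$, where $i=\pi(j)$ and $l$ is the third index, consider the path that runs from corner $l$ to corner $i$ and then along the $i$th half-line. Send $p$ to the point at distance $p_i$ along this path.

These rules agree on common boundaries. On each of the six outer regions, the position of the image along its path is constant, or is one coordinate up to sign and an additive constant. So the map is nonexpansive on all seven convex regions, and hence on the plane. It sends $z(t_i)$ to depth $\sum_{j:\pi(j)=i}s_j$ on the $i$th half-line.

Describe the image of $z(v)$ by its nearest point $y(v)\in\Delta$ and its depths $\varphi_1(v),\varphi_2(v),\varphi_3(v)$ on the half-lines. Then

$$\|z(u)-z(v)\|\ge\|y(u)-y(v)\|+\sum_i|\varphi_i(u)-\varphi_i(v)|.$$

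The random partition of $\Delta$ induces a Steiner partition of $V$ into three sets, so $\frac{12}{11}\sum_{uv}\|y(u)-y(v)\|x_{uv}\ge2\lambda$. By (18), the depths contribute at least $\sum_js_j$. Therefore $\frac{12}{11}\operatorname{cost}(z,x)\ge A$. □

**Corollary 16.** *For every $K\ge1$, the supremum of $\operatorname{gap}(Q_K,Q)$ over all graphs with three terminals is $12/11$. The Steiner partition inequalities alone have the same worst-case gap.* □

## 6. Open problems

As $K\to\infty$, the worst-case integrality gap of $D_K$ decreases to a limit. By Theorems 3 and 13, this limit lies between $72/71$ and the worst-case integrality gap of the bidirected cut relaxation. We do not know its value, even for three terminals.

We also do not know whether, for fixed $k\ge4$ and $K$, the worst-case gap of $Q_K$ against $Q$ always equals that of the Steiner partition inequalities. A first step would be to extend the stronger multiway cut examples of Chakarov and Makarychev [6] in the manner of Theorem 14.
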